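# Characterizing the Query Complexity of Learning with Kolmogorov Easy Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every Kolmogorov-easy class of $N$ circuit expressions can be learned with $O(\sqrt N)$ membership and equivalence queries, using Kolmogorov-easy majority votes as hypotheses, if and only if $\mathrm{NE}\subseteq\mathrm{E/lin}$. If the inclusion fails, no exponent below 1 is possible, and no exponent below $1/2$ is possible in any case. When the membership queries must be easy too, the worst-case number of queries has order $\sqrt N$ if every NE-predicate is E-solvable, and order $N/\log N$ otherwise.

## 1 Results

This note asks how many queries it takes to learn Kolmogorov-easy circuit expressions when the learner's hypotheses must also be Kolmogorov-easy.

Circuit expressions [WG94] are regular expressions whose atoms are boolean circuits. They are Kolmogorov-easy if they can be printed in polynomial time from a seed of logarithmic length. Balcázar, Buhrman and Hermo [BBH95] learned them with membership queries and an oracle in NP. Balcázar and Buhrman [BB95] then identified the exact assumption under which the oracle can be removed. It is hypothesis Q of Allender and Watanabe [AW90], which says that accepting computations of NE machines can be found in deterministic linear exponential time.

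**Theorem 1** ([BB95]) *Hypothesis Q is necessary and sufficient for a polynomial time membership query learner for Kolmogorov-easy circuit expressions to exist.*

If there are $N$ candidate expressions, such a learner may need $N-1$ queries, as singleton languages show. Equivalence queries do not help on this example if the hypotheses must be candidates. With arbitrary hypotheses, the halving algorithm needs only $\log N$ queries [Ang88, Lit88]. But its hypotheses are majority votes that depend on all the counterexamples seen so far, and these need not be easy. What happens if the hypotheses must be easy, with constants possibly larger than those of the target?

The answer involves a square root. We prove that, with the best pool of polynomially many hypotheses, $N$ concepts take $\Theta(\sqrt N)$ queries in the worst case. Whether the pool can consist of easy votes is equivalent to a collapse of complexity classes, even for computationally unbounded learners. Whether all the queries can be easy is equivalent to Q. In both cases the exponent is $1/2$ or $1$, with nothing in between.

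For a given hypothesis class, the number of queries is known to be governed by certificates and related dimensions [HPRW96, CF20, HLM21]. Two results on choosing that class are closest to ours. Chase and Freitag [CF20] construct a good hypothesis class with the same Littlestone dimension as the concepts. Hanneke, Livni and Moran [HLM21] match the halving bound, up to a constant, with sparse majority votes; on words of length at most $n$, these take $O(n\log N)$ bits to describe. Neither construction gives polynomially many hypotheses, and Theorem 4 shows that no construction with such query bounds can. Without membership queries, related trade-offs are known for learners with little memory [WZZ23]. Our learners have unlimited memory.

We need some preliminaries. Logarithms are binary and $[N]=\{1,\dots,N\}$. Fix a universal machine with polynomial simulation overhead. A string is *$d$-easy at $n$* if this machine prints it within $n^d$ steps from a seed of at most $d\log n$ bits. There are at most $2n^d$ such strings. A family of strings is *easy* if one integer $d$ serves for all large $n$.

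An *easy class* is a polynomial time algorithm that, on input $0^n$, prints a list $e_1,\dots,e_N$ of circuit expressions, where $N=N(n)\ge2$. The list of all $d$-easy expressions is an example. A *word* always has length at most $n$, and $e_i(x)\in\{0,1\}$ says whether $e_i$ accepts $x$. We use only two facts about expressions: they can be evaluated in polynomial time, and a polynomial time test on words can be efficiently turned into one.

A learner is deterministic and knows the class and $n$. It must output an expression that agrees on all words with an unknown target $e_i$. A membership query returns the value of the target on a word. An equivalence query presents a hypothesis, and returns either YES or a word on which the hypothesis is wrong. We count both kinds of queries, in the worst case over targets and counterexamples. The *candidates* are the indices consistent with the answers so far.

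A *vote* is a vector $p$ of $N$ nonnegative integers. As a hypothesis, it accepts $x$ when $\sum_i p_ie_i(x)>\frac12\sum_i p_i$. More generally, a *rule* is a circuit $F$ with $N$ inputs, and it accepts $x$ when $F(e_1(x),\dots,e_N(x))=1$. Easy votes give easy rules, and easy rules give easy expressions.

All our lower bounds use the following observation.

> $(*)$ Let $V\subseteq[N]$ index pairwise inequivalent expressions. Suppose that every query available to the learner has an answer that is correct for all but at most $r$ members of $V$. Then at least $(|V|-1)/r$ queries are needed.

Indeed, after fewer such answers two members of $V$ are still candidates. To ensure inequivalence, we give each $e_i$ in our constructions a *tag*: a word of length $O(\log n)$, of a reserved form, which only $e_i$ accepts.

Finally, E/lin is linear exponential time with a linear amount of advice. For a tally set $S$, let $\chi_m$ be the $m$-bit string whose $j$-th bit says whether $0^j\in S$. The usual translation between NE and tally sets in NP turns advice into seeds and seeds into advice. Thus $\mathrm{NE}\subseteq\mathrm{E/lin}$ holds exactly when the strings $\chi_m$ are easy for every tally $S\in\mathrm{NP}$. By the same translation, Q holds exactly when every NP search problem with inputs $0^n$ is solvable in polynomial time. Note that Q implies $\mathrm{E}=\mathrm{NE}$, which implies $\mathrm{NE}\subseteq\mathrm{E/lin}$.

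Here is the main theorem.

**Theorem 2** *The following are equivalent.*

*(a) $\mathrm{NE}\subseteq\mathrm{E/lin}$.*

*(b) Every easy class can be learned with $O(\sqrt N)$ queries, using easy votes as hypotheses, in polynomial time with an oracle in NP.*

*(c) For every easy class there is an $\varepsilon>0$ such that the class can be learned with $O(N^{1-\varepsilon})$ queries, using easy rules as hypotheses, with no bound on computation.*

**Proof:** Clearly (b) implies (c). We first show that (a) implies (b).

For $m\in[N]$, an *$m$-tree* is a decision tree of membership queries in which every leaf is reached by at least $m$ indices. We identify a leaf with this set of indices. An $m$-tree has at most $N/m$ leaves and can be verified in polynomial time. Call it *maximum* if no $m$-tree has more leaves. In a maximum $m$-tree, no word divides a leaf into two parts that both have size at least $m$, since we could then split that leaf.

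We would like to use the majorities of the leaves as hypotheses, but (a) gives no evident way to single out one tree. Instead we compute a canonical average of trees.

For a maximum $m$-tree $T$, let $P_T(i,j)=1/|W|$ if $i$ and $j$ lie in the same leaf $W$, and let $P_T(i,j)=0$ otherwise. Each row sums to 1. In the Euclidean norm on matrices, $\|P_T\|^2$ is the number of leaves, which is at most $N$. Let $P^*$ be the point of least norm in the convex hull of these matrices, and fix a distribution on maximum $m$-trees with mean $P^*$. Every $P$ in the hull satisfies $\langle P^*,P-P^*\rangle\ge0$, and hence
$$\|P-P^*\|^2\le\|P\|^2-\|P^*\|^2. \tag{1}$$

Put $L=1000N^3$. Let $\lambda$ be the least integer such that some average $P$ of $L$ matrices $P_T$, repetitions allowed, has $\|P\|^2\le\lambda/L$. Call such an average *short*. The average of $L$ independent samples from our distribution has expected squared norm at most $\|P^*\|^2+N/L$. So $\lambda/L\le\|P^*\|^2+2N/L$, and by (1) every short average is within $\sqrt{2N/L}$ of $P^*$.

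Let $p_m(i,j)$ be the largest integer $p$ such that some short average has $P(i,j)\ge p/L$. Then
$$\left|\frac{p_m(i,j)}{L}-P^*(i,j)\right|\le\sqrt{\frac{2N}{L}}+\frac1L<\frac1{20N}. \tag{2}$$

Consider the tuples $(n,m,\nu,\lambda',i,j,p)$ for which there exist $L$ $m$-trees, each with $\nu$ leaves, whose average matrix satisfies $\|P\|^2\le\lambda'/L$ and $P(i,j)\ge p/L$. Coded in unary, they form a tally set in NP. All relevant entries are polynomial in $n$. From a polynomially long prefix of its characteristic sequence we can read off the maximum number of leaves, then $\lambda$, and then every $p_m(i,j)$. So the votes $p_m(i,\cdot)$ can be computed with an NP oracle, and by (a) they are easy.

We claim that these votes include all the majorities we need. Let $V\subseteq[N]$ have size $v\ge1$. Suppose that, on every word, all but at most
$$\beta=\frac{v^2}{100N}$$
members of $V$ give the same answer, and let $f(x)$ be that answer. We show that, for $m=\lceil v/10\rceil$ and some $i$, the vote $p_m(i,\cdot)$ equals $f$ on all words.

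Take any maximum $m$-tree and follow the answers of $f$ to a leaf $W$. The path has fewer than $N/m$ queries, and at most $\beta$ members of $V$ leave it at each one. Since $\beta N/m\le v/10$, we get $|W\cap V|\ge0.9v$.

On any word, at least $0.9v-\beta\ge0.89v$ members of $W$ agree with $f$, and so at least $m$ do. As the tree is maximum, at most $m-1<v/10$ members of $W$ disagree. This is less than a fraction $1/9$ of $W$.

Now draw the tree from our distribution. By averaging, some $i\in V$ belongs to $W$ with probability at least $0.9$. For this $i$ and every word $x$,
$$\sum_{j:\,e_j(x)\ne f(x)}P^*(i,j)\le 0.9\cdot\frac19+0.1=\frac15.$$
By (2), the vote $p_m(i,\cdot)$ puts weight at most $L/4$ against $f(x)$ and at least $3L/4$ in its favor. This proves the claim.

The learner keeps the set $V$ of candidates. While $v>\sqrt N$, it uses the oracle to look for a word on which both answers are given by more than $\beta$ candidates. If there is one, it makes that membership query. Otherwise it uses the oracle to find a vote as in the claim, and makes that equivalence query. A counterexample then leaves at most $\beta\le v/100$ candidates.

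Unless the learner has finished, either query removes at least $\beta$ candidates. So $1/v$ increases by at least $\beta/v^2=1/(100N)$. After $\lceil100\sqrt N\rceil$ queries at most $\sqrt N$ candidates remain, and they are tried one at a time, as votes with a single voter. This proves (b).

For the implication from (c) to (a) we need a lemma, whose proof follows this one.

**Lemma 3** *Let $1\le t\le k\le s$ be integers, $N=2^k$ and $r=1500\lceil s/t\rceil$. There are a length $\ell\le t(2s/t)^{O(1)}$, bits $B(i,y)$ and sets $V(\omega)\subseteq[N]$, for $i\in[N]$ and $y,\omega\in\{0,1\}^\ell$, with the following properties.*

*(i) The length $\ell$, the bits $B(i,y)$ and membership in $V(\omega)$ are computable uniformly in time polynomial in $s$.*

*(ii) Let $H$ be any set of at most $2^s$ boolean functions on $\{0,1\}^\ell$. Say that $\omega$ defeats $H$ if $|V(\omega)|\ge2^{-7t}N$ and, for each $h\in H$, there is a $y$ such that $B(i,y)=h(y)$ for at most $r$ indices $i\in V(\omega)$. Then at least a fraction $2^{-7t}$ of all $\omega$ defeat $H$.*

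We also use the extractors of Guruswami, Umans and Vadhan [GUV09]. For $2\ell\le N$, they give a uniformly polynomial time function
$$\mathrm{Ext}:\{0,1\}^N\times\{0,1\}^{O(\log N)}\to\{0,1\}^\ell,$$
with an absolute constant in the $O$-term. If $z$ has min-entropy at least $2\ell$ and $u$ is uniform and independent of $z$, then $\mathrm{Ext}(z,u)$ is within statistical distance $1/(2N)$ of uniform. Consequently, for every $G\subseteq\{0,1\}^\ell$ of density at least $1/N$,
$$\bigl|\{z:\mathrm{Ext}(z,u)\notin G\text{ for all }u\}\bigr|<2^{2\ell}. \tag{3}$$
Otherwise the uniform distribution on this set would violate the guarantee.

Let $S$ be a tally set in NP. We build one easy class from $S$, and show that any learner for it as in (c) compresses the strings $\chi_N$.

For $N=2^k$ and $0\le j\le N$, put $z_j=\chi_j0^{N-j}$, and let $c_j$ be the number of ones in $z_j$. A *certificate for $(j,c)$* lists $c$ distinct numbers in $[j]$, each with an NP witness that the corresponding tally string is in $S$. It *spells* the $N$-bit string with ones in these positions. Certificates for $(j,c_j)$ exist, and all of them spell $z_j$.

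Fix a large integer $b$. At length $n$, let $k=\lfloor(\log n)/b\rfloor$ and $N=2^k$. We use numbers $n\in[N^b,2N^b)$ to encode all tuples $(t,s,j,c,u)$ in which
$$1\le t\le k\le s\le k^2,\qquad 0\le c\le j\le N,$$
and $u$ is a second argument for Ext. Here $\ell$ is polynomial in $k$, so $2\ell\le N$ for large $k$. We choose $b$ so that there are enough codes and the words below have length at most $N^b$.

When $n$ encodes such a tuple, $e_i$ accepts its tag and the words $\langle\pi,y\rangle$ satisfying three conditions:

1. $\pi$ is a certificate for $(j,c)$, spelling a string $z$;
2. $B(\cdot,y)$ is constant on $V(\mathrm{Ext}(z,u))$, apart from at most $r$ exceptions;
3. $B(i,y)=1$.

At all other lengths, and for small $k$, each $e_i$ accepts only its tag. This is an easy class.

Take a learner as in (c), with $\varepsilon<1$ and with $d$-easy rules. For large $k$, set
$$t=\lfloor\varepsilon k/8\rfloor,\qquad s=(bd+1)k.$$
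Then $r=O(1)$ and $\ell=O(k)$. Let $H$ consist of the functions
$$y\mapsto F(B(1,y),\dots,B(N,y)),$$
where $F$ ranges over the $N$-input circuits that are $d$-easy at $2N^b$. We have $|H|\le2(2N^b)^d\le2^s$.

Let $G$ be the set of all $\omega$ that defeat $H$. Its density is at least $2^{-7t}\ge1/N$. Since $\ell=O(k)$, exhaustive search computes $G$ in time polynomial in $N$, without any knowledge of $S$.

We claim that $\mathrm{Ext}(z_j,u)\notin G$ for all $j$ and $u$. Suppose that $\omega=\mathrm{Ext}(z_j,u)$ is in $G$, and run the learner at the length that encodes $(t,s,j,c_j,u)$. By condition 2, every membership query has an answer that is correct for all but $r$ members of $V(\omega)$.

Consider next a rule of the learner, with associated function $h\in H$, and take $y$ as in the definition of defeat. This $y$ satisfies condition 2. So, for any certificate $\pi$ for $(j,c_j)$, we have $e_i(\langle\pi,y\rangle)=B(i,y)$ for every $i\in[N]$. The rule therefore takes the value $h(y)$ on $\langle\pi,y\rangle$, and this word is a counterexample for all but $r$ members of $V(\omega)$.

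By $(*)$, the learner needs at least $(N^{1-7\varepsilon/8}-1)/r$ queries. For large $k$ this contradicts (c), and the claim follows.

Thus the set $Z$ in (3) contains $z_0,\dots,z_N$. It has polynomial size, and membership in it can be tested in time polynomial in $N$. Start with the list containing $0^N$. For $j=1,\dots,N$, add to the list each member of $Z$ obtained from a listed string by setting bit $j$ to one. The list stays inside $Z$, and after step $j$ it contains $z_j$.

So in polynomial time we print a list containing $z_N=\chi_N$. The number $N$ and a position in this list form a seed of $O(\log N)$ bits. Taking prefixes handles the lengths that are not powers of two, and (a) follows. $\square$

The matrix in the lemma comes from halfspaces with nearly orthogonal normals.

**Proof of Lemma 3:** Small-bias codes [NN93, ABN+92] provide unit vectors $g_1,\dots,g_N\in\{\pm D^{-1/2}\}^D$ with
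$$D\le k\,r^{O(1)},\qquad \langle g_i,g_j\rangle\le1/r\quad(i\ne j).$$
Each is computable in time polynomial in $k$ and $r$. They are distinct, so $D\ge k\ge t$.

Put $\tau=\sqrt t/16$. Divide each side of $[-1,1]^D$ into $2^\kappa$ equal parts, where $\kappa=\lceil\log(\sqrt D/\tau)\rceil$. Every point is then within distance $\tau$ of the center of its cell. Identify the centers with $\{0,1\}^\ell$, where $\ell=\kappa D\le t(2s/t)^{O(1)}$. Define
$$B(i,y)=1\iff\langle g_i,y\rangle>0,\qquad V(\omega)=\{i:\langle g_i,\omega\rangle\ge3\tau\}.$$
This gives (i). For (ii), let $\xi$ be uniform in $[-1,1]^D$ and let $\omega$ be the center of its cell, so that $\omega$ is uniform too.

First we bound the size of $V(\omega)$. By symmetry, $\langle g_i,\xi\rangle$ is distributed as $D^{-1/2}\sum_j\xi_j$. Split the coordinates into $t$ blocks, each of size at least $D/(2t)$. The sum $X$ over a block of size $m$ is symmetric, with $\mathbb EX^2=m/3$ and $\mathbb EX^4\le3(m/3)^2$. The Paley–Zygmund inequality for $X^2$ gives $\Pr[X\ge\sqrt{m/6}]\ge1/24$. The blocks are independent and $\sqrt{t/12}\ge4\tau$, so
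$$\Pr[\langle g_i,\xi\rangle\ge4\tau]\ge24^{-t}\ge2^{-5t}.$$
This event implies $i\in V(\omega)$. Hence $|V(\omega)|/N$ has mean at least $2^{-5t}$, and is at least $2^{-6t}$ with probability at least $2^{-6t}$.

For $h\in H$, let
$$A_h=\{y:h(y)=0\text{ or }h(-y)=1\}.$$
This set contains at least one of $y$ and $-y$ for each center $y$, so its cells fill at least half of the cube.

Under the standard Gaussian measure, the probability of being farther than $\rho$ from a set of measure at least $1/2$ is at most $e^{-\rho^2/2}$ [Led01]. The same holds for the uniform measure on $[-1,1]^D$. Indeed, it is the image of the Gaussian under the coordinatewise map $2\Phi-1$, where $\Phi$ is the normal distribution function, and this map is 1-Lipschitz.

Take $\rho=4\sqrt s$. Except with probability $2^se^{-8s}\le2^{-10t}$, every $A_h$ contains a center $y$ with
$$\|\omega-y\|\le4\sqrt s+2\tau\le5\sqrt s.$$
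So this event and the size bound hold together with probability at least $2^{-6t}-2^{-10t}\ge2^{-7t}$.

Fix such an $\omega$, a function $h\in H$, and the corresponding $y$. Suppose that some set $I\subseteq V(\omega)$ of $r$ indices had $\langle g_i,y\rangle\le0$ for all $i\in I$. Since $\|\sum_{i\in I}g_i\|^2\le2r$, we would get
$$3\tau r\le\Bigl\langle\sum_{i\in I}g_i,\ \omega-y\Bigr\rangle\le\sqrt{2r}\cdot5\sqrt s.$$
This gives $r\le12800s/(9t)<1500s/t$, a contradiction.

Thus all but fewer than $r$ members of $V(\omega)$ have $B(i,y)=1$ and $B(i,-y)=0$. If $h(y)=0$, then $y$ is the required point. Otherwise $h(-y)=1$, and $-y$ is. $\square$

Could other hypotheses beat the square root? They cannot, even if we drop easiness and ask only that there be polynomially many.

**Theorem 4** *Every list of $N$ expressions can be learned with at most $2\sqrt N$ queries from a pool of at most $N+\sqrt N$ hypotheses. On the other hand, there is an easy class with $N=\Theta(n^2)$ such that, for every $d$ and all large $n$, learning it from any pool of at most $2n^d$ hypotheses takes $\Omega_d(\sqrt N)$ queries.*

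**Proof:** Fix a maximum $m$-tree with $m=\lceil\sqrt N\rceil$. The pool consists of the $N$ expressions and the majority votes of the leaves. The learner follows the tree to a leaf, using at most $N/m-1$ membership queries, and proposes the majority of that leaf. A counterexample leaves at most $m-1$ candidates, which are tried one at a time. The total is at most $N/m+m-1\le2\sqrt N$.

For the lower bound, let $k=\lfloor\log n\rfloor$. For $1\le j<k$, let $\mathbb K_j$ be the field with $2^{k-j}$ elements. The class has one expression for each $j$ and each point $(\alpha,\gamma)\in\mathbb K_j^2$. It accepts its tag and the words $\langle j,\varphi\rangle$, where $\varphi$ is a polynomial over $\mathbb K_j$ of degree at most $j$ with $\varphi(\alpha)=\gamma$.

Given $d$, put $q=2^{k-d}$. For large $n$ we have $q^{d+1}>2n^d$. So, for some $\varphi$ of degree at most $d$ over $\mathbb K_d$, no hypothesis in the pool agrees on all words with the language $\{\langle d,\varphi\rangle\}$. Answer every query as though this language were the target.

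Let $V$ consist of the $q$ expressions for the points on the graph of $\varphi$. Two distinct polynomials of degree at most $d$ agree on at most $d$ points. Hence, on any word, at most $d$ members of $V$ disagree with our language. By $(*)$, at least $(q-1)/d=\Omega_d(\sqrt N)$ queries are needed. $\square$

The learner of Theorem 2 has easy hypotheses, but its membership queries come from an NP oracle and may be complex words. Suppose now that every query, whether a word or an expression, must be easy, so that each can be sent to the teacher as a seed. We allow arbitrary easy expressions here, not only rules. The deciding hypothesis is then Q, and both bounds are tight up to constants.

**Theorem 5** *If Q holds, every easy class can be learned in polynomial time with at most $2\sqrt N$ easy queries. If Q fails, there is an easy class with $N=\Theta(n)$ on which every learner with easy queries makes $\Omega(N/\log N)$ queries for infinitely many $n$. In either case, every easy class can be learned in polynomial time with $O(N/\log N)$ easy queries.*

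**Proof:** Assume Q. Finding a $\lceil\sqrt N\rceil$-tree with a prescribed number of leaves is an NP search problem whose input can be coded in unary. Trying each number, we find a maximum tree in polynomial time from $0^n$. Its words and the majorities of its leaves are therefore easy, and we run the learner of Theorem 4.

Assume that Q fails. By padding, there is a polynomial time predicate $R(0^n,w)$, with $|w|\le\sqrt n$, for which witnesses cannot be found in polynomial time. Let $k=\lfloor\log n\rfloor$ and $N=2^k$. For $k\le s\le k^2$, write $B_s$ for the matrix of Lemma 3 with $t=1$. Let $e_i$ accept its tag and the words $\langle w,s,y\rangle$ such that $R(0^n,w)$ holds and $B_s(i,y)=1$. Since $y$ has polylogarithmic length, these words fit within length $n$ for large $n$.

Consider a learner with $d$-easy queries. There are infinitely many $n$ for which a witness exists, but no $d$-easy word has a witness as its first component. Otherwise, trying all seeds and consulting a finite table would solve the search problem.

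Fix a large such $n$, a witness $w$, and $s=(d+1)k$. Apply Lemma 3 to the functions $y\mapsto e(\langle w,s,y\rangle)$, where $e$ ranges over the at most $2n^d\le2^s$ expressions that are $d$-easy. We obtain a set $V$ of at least $N/128$ indices such that every available hypothesis has a counterexample valid for all but $1500s$ members of $V$. Every available membership query is a tag or is rejected by all the $e_i$. By $(*)$, the learner needs $\Omega(N/\log N)$ queries.

For the last statement, let $k=\lceil\log N\rceil$, and suppose that $v>2k$ candidates remain. Take $j$ with $N/2^j<v\le N/2^{j-1}$, so that $1\le j\le k$, and put $a=\lceil k/j\rceil$. In increasing order, the candidates contain at least $v/(2a)$ disjoint runs of $a$ consecutive candidates. One of these runs lies in an interval of at most $2aN/v<a2^{j+1}$ indices. Given $j$, the number of possibilities for such a run is at most
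$$N\binom{a2^{j+1}}{a}\le N\,2^{(j+3)a}=2^{O(k)},$$
and they can be enumerated in polynomial time. So the majority vote of the run is easy, and the learner proposes it.

A counterexample removes at least $a/2\ge k/(2j)$ candidates. Each value of $j$ therefore accounts for at most $1+2jN/(k2^j)$ queries, and the sum over $j$ is at most $k+4N/k$. The last $2k$ candidates are tried one at a time. $\square$

If seeds are measured conditionally on $n$, the expressions in the lower bounds of Theorems 4 and 5 have seeds of length $\log N+O(1)$. Those bounds then hold also for the full class of expressions with that seed length and a suitable polynomial time bound, since this class has $O(N)$ members.

We close with relativization. The proofs above remain valid when all machines receive an oracle and all circuits may have oracle gates. This separates the cost of easy words from the cost of easy hypotheses.

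**Corollary 6** *Relative to some oracle, every easy class can be learned with $O(\sqrt N)$ queries using easy hypotheses, while some easy class needs $\Omega(N/\log N)$ queries infinitely often if the membership queries must be easy too.*

**Proof:** Apply Theorems 2 and 5 relative to the oracle of Impagliazzo and Tardos [IT89], for which $\mathrm E=\mathrm{NE}$ and Q is false. $\square$

One model remains without an exact characterization: arbitrary words together with arbitrary easy expressions. There the lower bound of Theorem 4 holds, and $\mathrm{NE}\subseteq\mathrm{E/lin}$ gives the matching upper bound. We do not prove a converse; unlike a rule, an expression can read the certificate in its input. However, no relativizing proof can make the upper bound unconditional.

**Proposition 7** *Relative to some oracle, there is an easy class with $N=\Theta(n)$ on which every learner with easy hypotheses makes $\Omega(N/\log N)$ queries infinitely often, whatever membership queries it uses.*

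**Proof:** Take $k=\lfloor\log n\rfloor$, $N=2^k$ and the matrices $B_s$ as in the lower bound of Theorem 5. Let $e_i$ accept its tag and the words $\langle s,y,\sigma\rangle$ of length $n$ that belong to the oracle and satisfy $B_s(i,y)=1$.

We build the oracle in stages, treating each $d$ infinitely often. Let $A$ be the finite part built so far. Choose a large $n$ beyond all lengths already fixed, and put $s=(d+1)k$. For each $y$, complete $x_y=\langle s,y,\sigma_y\rangle$ to length $n$ with an independent random string $\sigma_y$ of at least $n/2$ bits.

For each seed $p$ of at most $d\log n$ bits, run $p$ for $n^d$ steps and evaluate the resulting expression on $x_y$, both relative to $A\cup\{x_y\}$. Call the result $h_p(y)$, with value 0 if no expression is printed. This computation is independent of $\sigma_{y'}$ for $y'\ne y$. So the probability that any of these computations queries an $x_{y'}$ other than its own $x_y$ is at most $2^{s+\ell}n^{O(d)}2^{-n/2}<1$. Fix strings for which none does.

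Choose $\omega$ defeating the functions $h_p$. Add to the oracle every $x_y$ for which $B_s(\cdot,y)$ is constant on $V(\omega)$ apart from at most $r=1500s$ exceptions. Then fix the oracle at all lengths that $d$-easy expressions, or the computations printing them, can query.

Every membership query now has an answer that is correct for all but $r$ members of $V(\omega)$. On each added word $x_y$, the expression with seed $p$ has the value $h_p(y)$. The point $y$ at which $\omega$ defeats $h_p$ gives an added word, so this word is a counterexample for all but $r$ members of $V(\omega)$. Since $|V(\omega)|\ge N/128$, the bound follows from $(*)$. $\square$

## Acknowledgements

Several tools are borrowed. Observation $(*)$ is Angluin's method of approximate fingerprints [Ang90]. The leaves of maximum trees are a variant of the good sets of Malliaris and Shelah [MS14], and the sampling of a convex combination is Maurey's argument. The certificates use the census technique [Mah82]. Recovering a string from excluded values of its encoding follows Sivakumar [Siv99], with extractors serving as codes as in [TZ04]. Lemma 3 adapts the use of concentration of measure in bounding chromatic numbers of geometric graphs, as in [FLS04]. The set system in Theorem 4 is that of Kautz and Singleton [KS64]. The last learner in Theorem 5 refines the familiar majority vote over a small pool of experts, described in [WZZ23].
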